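# Minimum Rates of Receiver-Triggered Communication for Secure Consensus of Unstable Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often agents must communicate to keep mean-square consensus under deception attacks and Markovian switching topologies. The agents are identical, stabilizable and detectable linear systems with growth rate $a>0$, and they must track a weighted average of their free motions. Initial states, disturbances and sensor attacks have known bounds. Each packet can be replaced by an arbitrary one with probability below $1/2$. Events are triggered by the receiver, unseen by the sender, and packet size is unrestricted. Provided that the outage probability of every cut decays at a rate above $2a$, we find the exact region of link event rates: across every cut, the rates weighted by explicit relative entropies must add up to at least $2a$. An observer-based protocol with a positive minimum inter-event time on each link approaches every point of the region. We also find the exact region for time-triggered protocols. For equal attack probabilities, event-triggering lowers the sum of the worst-case link rates by an explicit factor between two and four. For average consensus on an undirected graph, the optimal sum is then proportional to the Held–Karp bound of the union graph.

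**Index Terms.** Multi-agent systems, deception attacks, randomly switching topologies, event-triggered control, fundamental limits.

## I. INTRODUCTION

A multi-agent system (MAS) whose links can be tampered with faces two opposing demands. Communication should be rare, because bandwidth and energy are limited. It should also be frequent, because a single packet cannot be trusted. Wang, Zeng, Guo and Duan [1] approach this conflict with an observer-based event-triggered controller for linear agents under Bernoulli deception attacks and Markovian switching topologies. They give sufficient conditions for bounded consensus error, and illustrate the saving in communication by simulation. Their work raises two questions. How many events does security require? How much can event-triggering save over the best time-triggered protocol?

Work on consensus under deception attacks [1], [2] and randomly switching graphs [3] mainly gives conditions under which a chosen controller succeeds. The injected signal is usually assumed bounded. Unbounded corruption at random times is treated by Chen *et al.* [4] for the filtering of a single uniformly stable system. These results give no lower bound on the number of events.

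Event-triggered consensus is surveyed in [5], and protocols in which agents poll their neighbors appear in [6]. For a single loop, event- and time-triggering have been compared under packet drops [7] and under delays and finite bit rates [8]. There, a packet that arrives is genuine. Sahai and Mitter [9] showed that mean-square control of an unstable plant requires old decoding errors to decay at twice its growth rate. That principle is the origin of the quantity $2a$ below.

The closest results concern error exponents. Ling and Scarlett [10] prove max-flow bounds for a fixed network of noisy channels used at every step. Their bounds are tight for two messages and pairwise reversible channels. Maurer *et al.* [11] and Mallick and Chebolu [12] give exact conditions for communication and inference when a fixed set of nodes is Byzantine. For a single decision maker, the advantage of sequential tests goes back to Wald [13], and adversarial versions are studied in [14]. These works do not treat a network in which each agent decides, from possibly forged data, when to listen.

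The contributions of this paper, under Assumptions 1–3 below, are as follows:

1. We construct an event-triggered protocol that tolerates link attacks of arbitrary magnitude. Its event rate adapts to the actual attack intensity, which it does not know.
2. We prove a matching lower bound for all receiver-triggered protocols, linear or not. This determines the rate region. Given Assumption 2, the region depends on the agents only through $a$ and on the topology only through the union graph.
3. We determine the time-triggered region as well. Time-triggering must pay as though half of all packets were forged.

Section II formulates the problem. Section III contains the results and their proofs. Section IV evaluates the rates in an example, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notation

The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. A *link* $\ell=(j,i)$ carries data from $j$ to $i$, and an undirected edge is a pair of links. The set of links that are *up* at time $t$ is $\mathcal E_{\sigma(t)}$. Here $\sigma$ is an irreducible, right-continuous, finite Markov chain with generator $\Upsilon$. The union of these link sets is $\mathcal E$.

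The letter $\kappa$ denotes positive constants that may change from line to line. Let
$$d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
We use two standard bounds. If $\hat p$ is the mean of $g$ independent Bernoulli$(p)$ variables and $x\ge p$, then
$$\mathbb P(\hat p\ge x)\le e^{-g\,d(x\|p)}\le e^{-2g(x-p)^2}.\tag{1}$$
If each of $y$ successive trials succeeds with conditional probability at most $\delta\le1$ given the past, a union bound gives
$$\mathbb P(\text{at least }y'\text{ successes})\le2^y\delta^{y'}.\tag{2}$$

### B. System model

Agent $i$ has state $x_i\in\mathbb R^n$ and obeys
$$\dot x_i=Ax_i+Bu_i+w_i,\qquad \check y_i=Cx_i+\varepsilon_i,\tag{3}$$
where $w_i$ is a disturbance and $\varepsilon_i$ is a sensor attack.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the largest real part $a$ of an eigenvalue of $A$ is positive.

Each agent could steer itself to the origin without communicating, so the consensus trajectory must be specified. Fix weights $\omega_k\ge0$ with sum one, and let
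$$\dot x^\circ=Ax^\circ+\sum_k\omega_kw_k,\qquad x^\circ(0)=\sum_k\omega_kx_k(0).\tag{4}$$
Equal weights give average consensus: $x^\circ$ is then the average state under any inputs that sum to zero. A single nonzero weight gives leader following.

Agents with $\omega_k>0$ are *sources*. A *cut* is a nonempty set $S\subset\mathcal V$ whose complement contains a source, and $\partial S$ is the set of links of $\mathcal E$ entering $S$. Let $\Upsilon_S$ be the principal submatrix of $\Upsilon$ on the modes in which no link of $\partial S$ is up. Let $-\gamma_S$ be the largest real part of its eigenvalues, with $\gamma_S=\infty$ if there is no such mode. Put $\gamma=\min_S\gamma_S$. For every $\mu'<\gamma$ and every initial mode,
$$\mathbb P(\text{no link of }\partial S\text{ is up during }[0,t])\le\kappa e^{-\mu't},\tag{5}$$
because this probability is zero or a row sum of $e^{\Upsilon_St}$.

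**Assumption 2.** $\gamma>2a$.

Every cut then has an entering link, so every agent can be reached from every source in the union graph. The individual graphs may all be disconnected. Remark 3 shows that the problem has no solution if $\gamma<2a$.

Each agent posts a packet, which may be any finite list of real numbers. An *event* on a link $(j,i)$ that is up is a decision by agent $i$ to read the packet of $j$. The sender does not learn when it is read.

A *protocol* specifies the input, packet and events of each agent. They are deterministic, measurable, causal functions of its outputs, the packets it has received, and the history of $\sigma$. We require that, whatever it receives, an agent has a well-defined trajectory and finitely many events in every bounded interval. Simultaneous events are processed in a fixed order. A protocol is *time-triggered* if its event instants depend only on time and on the history of $\sigma$.

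### C. Deception attacks

At each event a fresh variable $U$ is drawn uniformly from $[0,1]$, independently of $\sigma$ and of the past. An attack of *intensity* $q=(q_\ell)$ may replace the packet read on link $\ell$ only if $U\le q_\ell$. The replacement is arbitrary. The attacker knows the protocol and all past and present states and packets, and may also choose $w_i$ and $\varepsilon_i$.

**Assumption 3.** The attack has intensity $p=(p_\ell)$, with known $0<p_\ell<1/2$. Moreover $\|x_i(0)\|\le R$ and $\|w_i(t)\|^2+\|\varepsilon_i(t)\|^2\le\tau$, with known $R>0$ and $\tau\ge0$.

A *scenario* consists of an initial mode, initial states and an attacker satisfying Assumption 3. A protocol achieves *secure consensus* if, in every scenario,
$$\limsup_{t\to\infty}\mathbb E\|x_i(t)-x^\circ(t)\|^2<\infty\quad\text{for all }i.\tag{6}$$
This implies that each state stays near the average state in mean square, which is the objective of [1].

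Let $M_\ell(t)$ count the events on $\ell$ in $[0,t]$. For $0\le q\le p$, the *event rate* of the link is
$$r_\ell(q)=\sup\ \limsup_{t\to\infty}\ \mathbb EM_\ell(t)/t,$$
where the supremum is over scenarios of intensity $q$. Thus $r_\ell(p)$ is the worst-case rate and $r_\ell(0)$ is the rate when no packet is altered. Security is always required against the full intensity $p$. For a time-triggered protocol the rate does not depend on $q$, and we write $r_\ell$.

The answer will be expressed through the positive, decreasing function
$$D_\ell(x)=d(1-x\,\|\,p_\ell),\qquad0\le x\le\tfrac12 .$$
In particular,
$$D_\ell(0)=\ln\frac1{p_\ell},\quad D_\ell(p_\ell)=(1-2p_\ell)\ln\frac{1-p_\ell}{p_\ell},\quad D_\ell(\tfrac12)=-\ln\!\big(2\sqrt{p_\ell(1-p_\ell)}\big).$$

## III. MAIN RESULTS

We first reduce secure consensus to a communication task. We then design the event-triggered mechanism, and finally show that its rates cannot be improved.

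Choose $K$ and $G$ such that $A-BK$ and $A-GC$ are Hurwitz. From zero initial conditions, agent $i$ runs
$$\dot{\hat x}_i=A\hat x_i+Bu_i+\iota_i,\qquad\dot z_i=Az_i+\iota_i,\qquad\iota_i=G(\check y_i-C\hat x_i).$$
The error $\tilde x_i=x_i-\hat x_i$ satisfies $\dot{\tilde x}_i=(A-GC)\tilde x_i+w_i-G\varepsilon_i$. Hence $\|\tilde x_i(t)\|$ and $\|\iota_i(t)\|$ are bounded by a known function
$$\nu(t)=\kappa\,(Re^{-\lambda t}+\sqrt\tau),\qquad\lambda>0.$$
The sum $z_k+\tilde x_k$ starts at $x_k(0)$ and has derivative $A(z_k+\tilde x_k)+w_k$. Therefore
$$x^\circ=\sum_k\omega_k(z_k+\tilde x_k).\tag{7}$$
It remains to distribute the signals $z_k$.

Fix $\mu>2a$ and an integer $L>3N$ such that
$$\mu(L-3N)>2a(L+5).\tag{8}$$
Divide time into *frames* of length $T$. Given an integer $m_0\ge L$, put $m_{j+1}=\lceil(1+1/L)m_j\rceil$, so that $m_{j+1}\le(1+2/L)m_j$.

A *session of level $j$* starts at every positive multiple $s$ of $m_jT$. It lasts $L$ *rounds* of $m_j$ frames each. At its end, every agent outputs a guess of $z_k(s)$ for every source $k$. Sessions run concurrently. A packet contains the messages of all running sessions, in a fixed format, and is constant during each frame. One event therefore serves all sessions.

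At time $t$, let $J$ be the largest $j$ with $t\ge(L+1)m_jT$, or $J=-1$ if there is none. For $0\le j\le J$, the last completed session of level $j$ started at
$$s_j=(\lfloor t/(m_jT)\rfloor-L)\,m_jT.$$
Let $\hat z^j$ be the guess of $z_k(s_j)$ made by agent $i$. Put $s_{J+1}=0$ and $\hat z^{J+1}=0=z_k(0)$. Since $Lm_jT\le t-s_j<(L+1)m_jT\le Lm_{j+1}T$ for $j\le J$, we have $s_0>\dots>s_{J+1}$. Define
$$\varrho_j=\int_{s_{j+1}}^{s_j}\|e^{A(t-s)}\|\,\nu(s)\,ds,$$
and let $\operatorname{sat}_\varrho$ be the projection onto the ball of radius $\varrho$ about the origin. The controller is
$$\hat z_{ik}(t)=\sum_{j=0}^J\operatorname{sat}_{\varrho_j}\!\big(e^{A(t-s_j)}\hat z^j-e^{A(t-s_{j+1})}\hat z^{j+1}\big),\qquad u_i=K\Big(\sum_k\omega_k\hat z_{ik}-\hat x_i\Big).\tag{9}$$

**Lemma 1.** Suppose that, in every scenario, each guess in each session of level $j$ is wrong with probability at most
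$$\kappa\,e^{-\mu(L-3N)m_jT},\tag{10}$$
with $\kappa$ independent of the session. Then (9) gives $\limsup_t\mathbb E\|x_i-x^\circ\|^2\le\kappa\tau$. If $\tau=0$, the mean-square error tends to zero exponentially.

*Proof:* We have
$$z_k(t)=\int_{s_0}^te^{A(t-s)}\iota_k(s)\,ds+\sum_{j=0}^J\Delta_j,\qquad\Delta_j=\int_{s_{j+1}}^{s_j}e^{A(t-s)}\iota_k(s)\,ds,$$
and $\|\Delta_j\|\le\varrho_j$. The $j$th term of (9) equals $\Delta_j$ if $\hat z^j$ and $\hat z^{j+1}$ are correct. Otherwise it differs from $\Delta_j$ by at most $2\varrho_j$.

For $s\in[s_{j+1},s_j]$ we have $t-s<(L+1)m_{j+1}T\le(L+5)m_jT$. By (10), the square root of the probability that $\hat z^j$ or $\hat z^{j+1}$ is wrong is thus at most $\kappa e^{-a_1(t-s)}$, where
$$a_1=\frac{\mu(L-3N)}{2(L+5)}>a.$$
Also $t-s_0<(L+1)m_0T$. Minkowski's inequality now gives
$$\big(\mathbb E\|\hat z_{ik}(t)-z_k(t)\|^2\big)^{1/2}\le\kappa\int_0^t\|e^{A(t-s)}\|e^{-a_1(t-s)}\nu(s)\,ds\le\kappa\,(Re^{-\lambda't}+\sqrt\tau)$$
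for some $\lambda'>0$. By (7), the error $\delta_i=x_i-x^\circ$ satisfies
$$\dot\delta_i=(A-BK)\delta_i+BK\Big(\tilde x_i+\sum_k\omega_k(\hat z_{ik}-z_k-\tilde x_k)\Big)+w_i-\sum_k\omega_kw_k.$$
The input obeys a bound of the same form in $L^2$, and $A-BK$ is Hurwitz. ∎

We now design the event-triggered mechanism. Let $\epsilon>0$, and let $c_\ell>0$ satisfy
$$\sum_{\ell\in\partial S}c_\ell>2a\quad\text{for every cut }S.\tag{11}$$
The number $c_\ell$ is the amount of evidence that link $\ell$ will supply per unit time. Choose
$$2a<\mu<\mu_1<\min\Big\{\gamma,\ \min_S\sum_{\ell\in\partial S}c_\ell\Big\},$$
choose $L$ as in (8), and put $\eta=1/(L|\mathcal E|)$. By uniform continuity there is $\xi>0$ such that $p_\ell+\xi<1/2$ and
$$\frac{c_\ell}{D_\ell(x+\xi)}\le\frac{c_\ell}{D_\ell(x)}+\frac\epsilon4\quad\text{for all }\ell\text{ and }0\le x\le p_\ell.$$
Put $H_\ell(x)=\lceil c_\ell T/D_\ell(x+\xi)\rceil$ and $H_\ell=H_\ell(p_\ell)$.

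The mechanism has two further parameters, an integer $H\ge\max_\ell H_\ell$ and a time $h>0$. For $1\le g\le H$, the $g$th *slot* of a link in a frame is the first instant at which the link is up and has been up for a total time $gh$ within that frame. Events occur only at slots. The link is *starved* in the frame if its total up-time there is at most $Hh$. Otherwise all $H$ slots exist.

In each frame the receiver runs a sequential test on each incoming link. After $g$ events, let $\psi_g$ be the fraction of them that returned the most frequent packet. The test stops and *accepts* that packet as soon as
$$\psi_g>\tfrac12\qquad\text{and}\qquad g\,d(\psi_g\|p_\ell)\ge c_\ell T.\tag{12}$$
It stops without acceptance if (12) has not held after $H_\ell$ events, or if the frame ends. **An event is triggered at a slot exactly when the test has not stopped or the receiver is alert in some running session.** Alertness is defined after the next lemma.

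Since all decisions are causal, we may attach the variables $U$ in advance to the $H$ potential slots of each link in each frame. Let $\hat p_g$ be the fraction of the first $g$ of them that are at most $p_\ell$. In a given frame, call the link

- *forgeable* if $\hat p_g>1/2$ and $g\,d(\hat p_g\|p_\ell)\ge c_\ell T$ for some $g\le H_\ell$;
- *overrun* if $\hat p_H\ge1/2$;
- *clean* if it is neither starved nor forgeable, and $\hat p_{H_\ell}\le p_\ell+\xi$.

A false packet can be accepted only on a forgeable link, because $d(\cdot\|p_\ell)$ increases on $[p_\ell,1]$. On a clean link the true packet is accepted, because (12) holds at $g=H_\ell$ at the latest.

Call a frame *blocked* if, for some cut $S$, all links of $\partial S$ are forgeable or all are starved. These notions depend only on $\sigma$ and the variables $U$, and not on the attacker's choices.

**Lemma 2.** The parameters $T,H,h$ can be chosen so that, in every frame and conditionally on the past:

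(a) the frame is blocked with probability at most $2^{-L}e^{-\mu T}$;

(b) each link fails to be clean with probability at most $(2e)^{-1/\eta}$;

(c) each link is overrun with probability at most $(2e^{\mu LT})^{-2/\eta}$;

(d) under any attack of intensity $q\le p$, the test on $\ell$ uses at most $T\big(c_\ell/D_\ell(q_\ell)+\epsilon/2\big)$ events in expectation.

*Proof:* By (1), link $\ell$ is forgeable with probability at most $H_\ell e^{-c_\ell T}$, independently over links. Note that $H_\ell=O(T)$.

For fixed $T$ and $H$, let $h\downarrow0$. The probability that all links of a given set are starved tends to the probability that none of them is up during the frame. The convergence is uniform over the finitely many initial modes. For the set $\partial S$ the limit is at most $\kappa e^{-\mu_1T}$, by (5). For a single link the limit tends to zero as $T\to\infty$, by irreducibility.

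In the limit $h\downarrow0$, the probability in (a) is therefore at most $\kappa T^{|\mathcal E|}e^{-\mu_1T}$ for $T\ge1$. The probability in (b) is at most
$$o(1)+H_\ell e^{-c_\ell T}+e^{-2\xi^2H_\ell}\qquad(T\to\infty).$$

For (d), suppose that at most a fraction $q_\ell+\xi$ of the first $H_\ell(q_\ell)$ variables $U$ are at most $q_\ell$. Then the test uses at most $H_\ell(q_\ell)$ events. By (1), its expected length is at most
$$H_\ell(q_\ell)+H_\ell e^{-2\xi^2H_\ell(0)}\le T\big(c_\ell/D_\ell(q_\ell)+\epsilon/4\big)+1+o(1),$$
uniformly in $q$.

Choose $T$ so large that (d) holds and the two limiting bounds are strictly below those in (a) and (b). Next choose $H$ so large that (c) holds, which is possible since $\mathbb P(\hat p_H\ge1/2)\le e^{-HD_\ell(1/2)}$. Finally choose $h$ small enough for (a) and (b). ∎

We next describe a session with rounds of $m$ frames, for one source $k$ with value $z=z_k(s)$. The sources are handled in parallel.

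Each agent posts a *record* $(v,\theta)$, consisting of a value and a stamp, and updates it at the end of each round. After round $b$ the source has the record $(z,b)$, starting from $(z,0)$. The other agents start with $(\emptyset,0)$. All agents start *calm*, and the source always remains calm. An agent that becomes *alert* stays alert until the session ends.

A link *confirms* a record in a round if at least $(1-\eta)m$ of its tests accept a packet containing that record. A link into an alert agent *delivers* a record if it is not starved in $m'\ge\eta m$ frames of the round and, in more than $m'/2$ of these frames, a strict majority of the $H$ packets contain that record.

At the end of round $b$, an agent other than $k$ acts as follows.

1. If $b<N$, it sets its stamp to $b$. If its value is $\emptyset$ and some link confirms a record with a nonempty value, it adopts that value.
2. If $b\ge N$ and it is calm, it checks whether every incoming link confirms its own record $(v,b-1)$. If so, it raises its stamp to $b$. If not, it keeps its record and becomes alert.
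3. If it was already alert, it takes a record of largest stamp among its own and those delivered.

Ties are broken by a fixed rule. The guess is the value held after round $L$, with $\emptyset$ read as $0$.

The stamp records how long a value has survived checking. A wrong value with a late stamp requires prolonged forgery of a cut, and an early stamp can persist only through a prolonged outage of a cut. The next proof makes this precise.

**Lemma 3.** With the parameters of Lemma 2, in every scenario:

(a) some agent becomes alert in the session with probability at most $L|\mathcal E|e^{-m}$;

(b) some guess is wrong with probability at most $(L|\mathcal E|+1)\,e^{-\mu(L-3N)mT}$.

*Proof:* (a) Suppose that every link is clean in at least $(1-\eta)m$ frames of every round. Then every link confirms the true record of its sender in every round. After $N-1$ rounds all agents hold $(z,N-1)$, and from then on all remain calm. This holds for all sources at once. By (2) and Lemma 2(b), the supposition fails with probability at most $L|\mathcal E|2^m(2e)^{-m}$.

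(b) By (2) and Lemma 2(c), outside a set of probability $L|\mathcal E|e^{-\mu LmT}$, every link is overrun in fewer than $\eta m/2$ frames of every round. Assume this. Then only true records are delivered. Moreover, a link into an alert agent does deliver the true record whenever it is not starved in at least $\eta m$ frames.

Induction on $b\ge N-1$ gives three facts about the state after round $b$:

- Calm agents have stamp $b$, and alert agents have stamps between $N-1$ and $b-1$.
- No agent's stamp has decreased.
- Every record with stamp $\theta$ was held after round $\theta$ by an agent that was then calm.

Suppose that agent $i$ ends with a record $(v,\theta)$, $v\ne z$. We show that almost all frames were blocked.

*Rounds up to $\theta$.* For $N-1\le b\le\theta$, let $W_b$ be the set of agents that are calm after round $b$ and hold a value other than $z$. These sets are nonincreasing in $b$ and omit $k$. They are nonempty by the third fact. They are therefore cuts, and they shrink at most $N-2$ times.

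Consider a round $b\in[N,\theta]$ with $W_b=W_{b-1}$. Each link of $\partial W_b$ confirmed a record with stamp $b-1$ and a value other than $z$. This was not the sender's record. Indeed, a sender with stamp $b-1$ is calm, and a calm agent outside $W_{b-1}$ holds $z$. Each link of $\partial W_b$ was therefore forgeable in all but at most $\eta m$ frames. Hence at least $(1-|\mathcal E|\eta)m=(1-1/L)m$ frames of the round were blocked.

*Rounds after $\theta+1$.* For $\theta+1\le b\le L$, let $V_b$ be the set of agents whose stamp after round $b$ is at most $\theta$. These sets are nonincreasing, contain $i$ and omit $k$. Their members are alert. They too are cuts that shrink at most $N-2$ times.

Consider a round $b\in[\theta+2,L]$ with $V_b=V_{b-1}$. No link of $\partial V_b$ delivered its sender's record, since that record has a stamp above $\theta$. Each such link was therefore starved in all but fewer than $\eta m$ frames. Again at least $(1-1/L)m$ frames of the round were blocked.

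The two cases cover at least $(L-N+1)-1-2(N-2)=L-3N+4$ rounds. Thus at least $(L-3N)m$ of the $Lm$ frames were blocked. By (2) and Lemma 2(a), this has probability at most
$$2^{Lm}\big(2^{-L}e^{-\mu T}\big)^{(L-3N)m}\le e^{-\mu(L-3N)mT}.\qquad∎$$

**Theorem 1.** Under Assumptions 1–3, let $c_\ell>0$ satisfy (11) and let $\epsilon>0$. The parameters of the protocol above can be chosen so that:

(i) $\limsup_t\mathbb E\|x_i(t)-x^\circ(t)\|^2\le\kappa\tau$ for all $i$ in every scenario, with exponential convergence to zero if $\tau=0$;

(ii) simultaneously for all $0\le q\le p$ and all links,
$$r_\ell(q)\le\frac{c_\ell}{D_\ell(q_\ell)}+\epsilon;$$

(iii) any two events on the same link are at least $h>0$ apart, and a packet at time $t$ contains $O(\log t)$ records.

*Proof:* Part (i) follows from Lemmas 1 and 3(b).

At most $L$ sessions of each level run at any time. By Lemma 3(a), the probability that some agent is alert in a given frame is at most
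$$L^2|\mathcal E|\sum_je^{-m_j}\le2L^2|\mathcal E|e^{-m_0}.$$
Alertness adds at most $H$ events per link and frame. The parameters $T$ and $H$ do not depend on $m_0$, so we can choose $m_0$ with $2L^2|\mathcal E|e^{-m_0}H/T\le\epsilon/2$. Lemma 2(d) then gives (ii).

Successive slots are at least $h$ apart, also across frame boundaries. Only the $O(\log t)$ levels with $m_jT\le t$ have started by time $t$. This proves (iii). ∎

**Remark 1.** Online, an agent uses only a common clock, its own output, the status of its incoming links and the packets it reads. The parameters are computed offline from global data. As the boundary of (11) is approached or $\epsilon\to0$, the time $h$ may shrink and $\kappa$ may grow.

The next theorem shows that no protocol does better. Its proof combines a simulation argument in the style of Fischer, Lynch and Merritt [15] with the change-of-measure method of sequential analysis [13], [16].

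**Theorem 2.** Under Assumptions 1 and 3, every protocol that achieves secure consensus satisfies, for every cut $S$ and every $0\le q\le p$,
$$\sum_{\ell\in\partial S}r_\ell(q)\,D_\ell(q_\ell)\ge2a.\tag{13}$$
If the protocol is time-triggered, then
$$\sum_{\ell\in\partial S}r_\ell\,D_\ell(\tfrac12)\ge2a.\tag{14}$$

*Proof:* We may assume that the rates in question are finite. Fix an initial mode, an agent $i\in S$ and a source $k\notin S$. Take an eigenvalue of $A$ with real part $a$. Choose $v\ne0$, $\|v\|\le R$, in the span of the real and imaginary parts of a corresponding eigenvector. Then $\|e^{At}v\|\ge\kappa e^{at}$.

Form an auxiliary system with one copy of $S$ and two copies, numbered $0$ and $1$, of $\mathcal V\setminus S$. All agents run the protocol with the same $\sigma$ and with $w=\varepsilon=0$. All initial states are zero, except that agent $k$ of copy $1$ starts at $v$.

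Links within $S$, links within a copy, and links from $S$ to either copy return true packets. An event on a link $\ell=(j,i')\in\partial S$ draws a fresh bit $\beta$ with $\mathbb P(\beta=1)=\phi_\ell$. It returns the packet of agent $j$ of copy $\beta$. Denote the resulting law by $\mathbb P_\phi$. The system is well defined, because each agent has finitely many events in bounded time whatever it receives.

Under $\mathbb P_q$, the set $S$ together with copy $0$ is an execution of the real system under an attack of intensity $q$. The attacker simulates copy $1$ and substitutes its packet whenever $U\le q_\ell$. In this execution $x^\circ=0$.

Likewise, under $\mathbb P_{1-p}$, the set $S$ together with copy $1$ is a real execution under an attack of intensity $p$. In this execution $x^\circ=\omega_ke^{At}v$.

Let $F_t=\{\|x_i(t)\|<\omega_k\|e^{At}v\|/2\}$. By (6) and Markov's inequality,
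$$\mathbb P_q(F_t^c)=O(e^{-2at}),\qquad\mathbb P_{1-p}(F_t)=O(e^{-2at}).\tag{15}$$

The auxiliary system up to time $t$ is one fixed function of $\sigma$ and the bits drawn by then. Under $\mathbb P_q$, a bit drawn on $\ell$ adds to the log-likelihood ratio of $\mathbb P_q$ against $\mathbb P_{1-p}$ a bounded term with conditional mean $d(q_\ell\|1-p_\ell)=D_\ell(q_\ell)$. Wald's identity and the data-processing inequality give
$$\sum_{\ell\in\partial S}\mathbb E_qM_\ell(t)\,D_\ell(q_\ell)\ \ge\ d\big(\mathbb P_q(F_t)\,\|\,\mathbb P_{1-p}(F_t)\big)\ \ge\ \mathbb P_q(F_t)\ln\frac1{\mathbb P_{1-p}(F_t)}-\ln2.$$
By (15), the right side is at least $2at-O(1)$. Dividing by $t$ proves (13).

Now let the protocol be time-triggered. The counts $M_\ell(t)$ are functions of $\sigma$, so their law does not depend on $\phi$. Put $\Lambda_\ell=\ln((1-p_\ell)/p_\ell)$ and
$$X=\sum_{\ell\in\partial S}M_\ell(t)D_\ell(\tfrac12),\qquad Z=\sum(\beta-\tfrac12)\Lambda_\ell,$$
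where the last sum is over the bits drawn by time $t$. The densities of $\mathbb P_p$ and $\mathbb P_{1-p}$ with respect to $\mathbb P_{1/2}$, up to time $t$, are $e^{-X-Z}$ and $e^{-X+Z}$. Jensen's inequality gives
$$\mathbb P_p(F_t^c)+\mathbb P_{1-p}(F_t)\ge\mathbb E_{1/2}\,e^{-X-|Z|}\ge\exp\big(-\mathbb EX-\mathbb E_{1/2}|Z|\big).$$
Under $\mathbb P_{1/2}$ and given $\sigma$, the terms of $Z$ are independent and centered. Hence $\mathbb E_{1/2}|Z|=O(\sqrt t)$. Together with (15), this gives $\mathbb EX\ge2at-O(\sqrt t)$, which proves (14). ∎

**Remark 2.** Theorem 2 concerns events chosen by the receiver. If the sender chooses the instants and the attacker cannot alter them, as in [1], timing becomes an unattacked channel (cf. [8]) and the theorem does not apply. If the receiver must sample the channel, and the attacker can forge or suppress what it finds there, silence is just another packet value. The theorem then bounds the sampling rate.

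**Remark 3.** Suppose $\gamma_S<2a$. By the Perron–Frobenius theorem, from some initial mode no link of $\partial S$ is up during $[0,t]$ with probability at least $e^{-\gamma_St}$. In that case $x_i(t)$ is the same for $x_k(0)=0$ and for $x_k(0)=v$. The two mean-square errors add up to at least $\kappa e^{(2a-\gamma_S)t}$, so (6) fails. Assumption 2 is therefore necessary, apart from the boundary case $\gamma=2a$, which we do not treat.

To measure the benefit of event-triggering exactly, we must also show that (14) is tight. The decoder below compares two explanations of the same observations, an idea familiar from Byzantine communication [11], [12].

**Theorem 3.** Under Assumptions 1–3, let $c_\ell>0$ satisfy (11) and let $\epsilon>0$. There is a time-triggered protocol that satisfies Theorem 1(i), has a positive minimum inter-event time on each link, and has rates
$$r_\ell\le\frac{c_\ell}{D_\ell(1/2)}+\epsilon.$$
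This protocol uses the full history of $\sigma$.

*Proof:* Keep $\mu,\mu_1,L$, the frames, the slots and the controller (9), and take $m_0=L$. Now put
$$H_\ell=\Big\lceil\frac{c_\ell T}{D_\ell(1/2)}\Big\rceil,\qquad H=\max_\ell\max\Big\{H_\ell,\Big\lceil\frac{2\mu_1T}{D_\ell(1/2)}\Big\rceil\Big\}.$$

*Schedule.* A frame is *short* if some link is starved. It is *dark* if all links entering some cut are starved. A frame that follows a short frame is *full*, and in it every link uses all its slots. Every other frame is *regular*, and in it link $\ell$ uses only its first $H_\ell$ slots.

The ratio $H/T$ is bounded for $T\ge1$. As in Lemma 2, take $T$ large and then $h$ small. Short frames are then so rare that the rate bound holds. Since $\mu_1<\gamma$, we can also arrange that each frame is dark with conditional probability at most $e^{-\mu_1T}$, and that $(\mu_1-\mu)T>\ln2$.

*Sessions.* Consider a session with frames $f=1,\dots,Lm$, a source $k$ and an agent $i\ne k$. In each frame every agent posts its *view*, the list of all messages of this session that it received in earlier frames. The view of $k$ also contains $z$.

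Condition on $\sigma$, which fixes all event instants. Consider any chain $S_0\supseteq\dots\supseteq S_{Lm}$ of sets that contain $i$ and omit $k$. There are at most $(Lm+2)^N$ chains. The *barrier* of a chain consists of the events, in each frame $f$, on links from $\mathcal V\setminus S_{f-1}$ into $S_f$. Give an event on $\ell$ the weight $\Lambda_\ell=\ln((1-p_\ell)/p_\ell)$. Call a set of events *tame* if it contains less than half the weight of every barrier.

Suppose that two executions with different values $z$ give agent $i$ the same final view. Let $S_f$ be the set of agents whose views after frame $f$ agree in the two executions. These sets form a chain. At each event of its barrier, the packets posted differ but the packets received agree. Each such event was therefore altered in at least one execution, and the two sets of altered events cannot both be tame.

Hence at most one value $z$ is compatible with the view of $i$ and a tame set of alterations. Agent $i$ outputs this value, or $0$ if there is none. This rule is semialgebraic in the view, and so measurable. It is correct whenever the set of events with $U\le p_\ell$ is tame.

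*Error probability.* We have $p_\ell e^{\Lambda_\ell/2}+(1-p_\ell)e^{-\Lambda_\ell/2}=e^{-D_\ell(1/2)}$. By Markov's inequality, the events with $U\le p_\ell$ carry at least half the weight of a given barrier with conditional probability at most $e^{-Y}$. Here $Y$ is the sum of $D_\ell(1/2)$ over the barrier.

Divide the frames of the session into four classes:

- $n_1$ are regular and not short;
- $n_2$ are full and not dark;
- $n_3$ are regular and short;
- $n_4$ are full and dark.

Between two frames of the third class lies a full frame that is not short. Thus $n_3\le n_2+1$.

We have $S_f=S_{f-1}$ in all but at most $N-2$ frames. Such a frame adds at least $\mu_1T$ to $Y$ if it is in the first class, and at least $2\mu_1T$ if it is in the second. Therefore
$$Y\ge\mu_1T\big(n_1+2n_2-2(N-2)\big)\ge\mu_1T(Lm-n_4-2N).$$
The bound on dark frames gives $\mathbb Ee^{\mu_1Tn_4}\le2^{Lm}$. Summing over chains and averaging over $\sigma$, the guess is wrong with probability at most
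$$(Lm+2)^Ne^{2N\mu_1T}\big(2e^{-\mu_1T}\big)^{Lm}\le\kappa e^{-\mu LmT}.$$
This implies (10), and Lemma 1 completes the proof. ∎

Call a vector $\bar r\ge0$ a *feasible budget at intensity $q$* if some protocol achieves secure consensus with $r_\ell(q)\le\bar r_\ell$ on every link. Define
$$\Gamma=\min\Big\{\sum_\ell y_\ell:\ y\ge0,\ \sum_{\ell\in\partial S}y_\ell\ge1\text{ for every cut }S\Big\}.$$

**Corollary 1.** Let Assumptions 1–3 hold and let $0\le q\le p$.

(a) The closure of the set of feasible budgets is exactly the polyhedron (13). For time-triggered protocols it is exactly the polyhedron (14).

(b) Suppose all links have the same $p$ and the same $q$, and write $D$ for $D_\ell$. Then the infima of the total budget are
$$\mathcal R_{\rm event}(q)=\frac{2a\,\Gamma}{D(q)},\qquad\mathcal R_{\rm time}=\frac{2a\,\Gamma}{D(1/2)}.\tag{16}$$
A single protocol comes within any given tolerance of $\mathcal R_{\rm event}(q)$ for all $q\le p$ at once.

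(c) In the setting of (b),
$$2<\mathcal R_{\rm time}/\mathcal R_{\rm event}(p)<4.$$
The ratio tends to $2$ as $p\to0$ and to $4$ as $p\to1/2$. The ratio $\mathcal R_{\rm time}/\mathcal R_{\rm event}(0)$ tends to infinity as $p\to1/2$.

(d) For leader following, $\Gamma=N-1$. For average consensus on an undirected union graph, $\Gamma$ is the Held–Karp bound of that graph, namely
$$\min\Big\{\sum_{\text{edges }\{i,j\}}y_{ij}:\ y\ge0,\ \sum_{i\in S,\,j\notin S}y_{ij}\ge2\text{ for all }\emptyset\ne S\subsetneq\mathcal V\Big\}.\tag{17}$$
It equals $N$ for a Hamiltonian graph and $2(N-1)$ for a tree.

*Proof:* Necessity in (a) is Theorem 2. Given $\bar r$ in the polyhedron, apply Theorem 1 with $c_\ell=\bar r_\ell D_\ell(q_\ell)+\epsilon$, or Theorem 3 with $c_\ell=\bar r_\ell D_\ell(1/2)+\epsilon$. Then let $\epsilon\to0$.

Part (b) follows by scaling. For the last claim take $c_\ell=2ay_\ell+\epsilon$, where $y$ is optimal for $\Gamma$. This choice does not depend on $q$.

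For (c), write $1-2p=\tanh u$ with $u>0$. Then
$$D(p)=2u\tanh u,\qquad D(\tfrac12)=\ln\cosh u=\int_0^u\tanh x\,dx.$$
Since $\tanh$ is increasing and strictly concave on $[0,\infty)$, the integral lies strictly between $\frac12u\tanh u$ and $u\tanh u$. The limits follow from $u\to\infty$ and $u\to0$. As $p\to1/2$, $D(0)\to\ln2$ while $D(1/2)\to0$.

For leader following, the $N-1$ singleton cuts have disjoint sets of entering links, so $\Gamma\ge N-1$. A spanning tree directed away from the leader attains this value.

For average consensus, every nonempty proper subset is a cut. Reversing all links preserves feasibility and cost, so there is a symmetric optimum. Adding the two directions of each edge gives (17), the cut form of the Held–Karp relaxation of the traveling salesman problem [17], [18]. Singleton cuts give $\Gamma\ge N$, which a directed Hamiltonian cycle attains. In a tree, each link is the only link entering some cut, so $\Gamma=2(N-1)$. ∎

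## IV. NUMERICAL RESULTS

The values below are evaluations of (16), not simulations.

Consider average consensus of ten agents with $a=0.1$ on a ring. The topology alternates between the two perfect matchings of the ring, with generator
$$\Upsilon=\begin{pmatrix}-1&1\\2&-2\end{pmatrix}.$$
Both graphs are disconnected, and the invariant distribution is $(2/3,1/3)$, as in the example of [1]. No cut is isolated in both modes, and a pair matched in the first mode is isolated in that mode. Hence $\gamma=1>2a$. The ring is Hamiltonian, so $\Gamma=10$.

**Table I. Infimum of the total rate, in events per unit time**

| $p$ | Event-triggered, no packet altered | Event-triggered, worst case | Time-triggered | Worst-case saving factor |
|---|---|---|---|---|
| 0.10 | 0.87 | 1.14 | 3.92 | 3.44 |
| 0.30 | 1.66 | 5.90 | 22.94 | 3.89 |
| 0.45 | 2.50 | 99.67 | 398.00 | 3.99 |

At $p=0.3$, close to the attack probabilities used in [1], the best time-triggered protocol needs almost four times as many events as the event-triggered protocol under the worst attack. It needs almost fourteen times as many when the attacker is idle.

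Multiplying $\Upsilon$ by any factor above $0.2$ leaves the table unchanged. With a factor below $0.2$, no protocol achieves secure consensus.

## V. CONCLUSION

For unstable linear agents under Assumptions 1–3, we have determined the receiver-triggered event rates needed for mean-square secure consensus, with and without event-triggering. Every cut must collect evidence at rate $2a$. One event supplies $D_\ell(q_\ell)$ units of evidence under event-triggering and $D_\ell(1/2)$ units under time-triggering. Markovian switching decides whether the problem is solvable, but does not raise the minimum rates. The rate regions for a prescribed minimum inter-event time, and for packets with a bounded number of bits, remain open.
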